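\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathbf A}
\newcommand{\K}{\mathcal K}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\textbf{\Large A Phase Transition in the Run Length of Scan Score Statistics for Network Point Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
We study false alarms of the scan score procedure of Zhang, Wang and Xie, which monitors clusters of edges in a Hawkes network with window length $w$ and threshold $b$. They derived an exponential law for its run length within a Gaussian approximation. We prove the exponential law for the Hawkes process itself, uniformly in the window length and the update interval, and show that its mean undergoes a phase transition. If some monitored edge is absent before the change and points to a node without self-excitation, short bursts of events overtake Gaussian fluctuations at $b\asymp w^{1/6}\{\ell(w)\log w\}^{1/3}$. Here $\ell$ is an iterated logarithm or a constant, determined by the influence graph. We find the asymptotic average run length below the transition and the order of its logarithm at all large thresholds. Without such an edge, the Gaussian exponent persists up to $b=w^{1/2-\varepsilon}$. For Poisson pre-change data we obtain the exact critical constant and the exact exponent on both sides of the transition.}

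\section{INTRODUCTION}

Streams of events on the nodes of a network, such as trades, posts or neuronal spikes, are often described by multivariate Hawkes processes. Each event briefly raises the rate of further events at neighboring nodes, and an influence matrix records which node excites which.

A sequential change-point procedure watches such a stream and stops when a statistic crosses a threshold. The threshold is set through the average run length (ARL), the mean time to an alarm when nothing has changed \citep{Sieg}. Long run lengths are costly to simulate, so one uses asymptotic formulas and needs to know where they hold.

For Hawkes networks, \citet{Li} approximated the ARL of a generalized likelihood ratio procedure. Lower bounds on the ARL were given by \citet{Wang} for CUSUM and by \citet{Zhou} for a procedure built on Hyv\"arinen scores. Our starting point is \citet{ZWX}, who scan standardized likelihood scores over clusters of edges, using a window of length $w$ updated every $\delta$ time units. Their Theorem 4.4 states that, as the threshold $b$ grows, the run length is approximately exponential on the scale $\delta be^{b^2/2}$. Its proof uses normal tails and independence of disjoint windows. These are properties of the Gaussian limit as $w\to\infty$, not of the statistic. The parameter of the exponential law is left as a crossing probability, to be bounded or simulated.

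Several lines of work in probability bear on the problem. Exponential laws for hitting times under mixing appear in \citet{Ald} and \citet{AS}. For independent observations, sharp results on scan statistics are given by \citet{CL}, \citet{KW} and \citet{FS}. \citet{GZ} obtained precise deviations for Hawkes counts. For Poisson data the score is a quadratic functional. Moderate deviations of such functionals are treated by \citet{ST}, and \citet{CH} showed that an excess of edges in a random geometric graph comes from a single clump of points. The competition between a Gaussian deviation and one large summand goes back to \citet{Nag}; see also \citet{BKLP}. We borrow these last two ideas, as well as the double sum method of \citet{Pick}. To our knowledge, neither the far tail of the Hawkes score nor its effect on the run length has been determined.

In this paper we analyze the run length under the true pre-change law. It is always asymptotically exponential, but its scale need not be Gaussian. For a class of networks that includes every Poisson model, we show that
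\[
\log(\mathrm{ARL}/w)\asymp\min\Big\{b^2,\ \sqrt{y\,\ell_d(y)\log y}\Big\},\qquad y=b\sqrt w,
\]
where $\ell_d$ is the $(d+1)$-fold logarithm and $d$ is a path length in the influence graph. For a fixed window the logarithm of the ARL therefore grows like $b^{1/2+o(1)}$ instead of $b^2/2$. In the Gaussian phase we find the ARL up to a factor $1+o(1)$. In the Poisson case we locate the end of that phase exactly.

Sections 2 and 3 describe the model and the procedure. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

\section{PRELIMINARIES}

Fix $M$ nodes, base intensities $\mu_q>0$, a decay rate $\beta>0$, and a nonnegative matrix $\A=(\alpha_{pq})$ whose spectral radius is less than $\beta$. Let $N=(N_q)_{q\le M}$ be the stationary Hawkes process on $\mathbb R$ in which node $q$ has intensity $\lambda_q(X(t-))$, where
\[
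X_p(t)=\int_{(-\infty,t]}e^{-\beta(t-s)}N_p(ds),\qquad \lambda_q(x)=\mu_q+\sum_p\alpha_{pq}x_p .
\]
The process $X$ is Markov. The \emph{influence graph} has an arrow $p\to q$ when $\alpha_{pq}>0$, and then $p$ is a \emph{parent} of $q$. The score for $\alpha_{pq}$ on $(s,t]$ is the martingale increment
\begin{equation}\label{score}
S^{(p,q)}(s,t]=\int_{(s,t]}\frac{X_p(\tau-)}{\lambda_q(X(\tau-))}N_q(d\tau)-\int_s^tX_p(\tau)\,d\tau .
\end{equation}
The Fisher information $\mathcal I$ has entries $\mathcal I_{(p,q),(p',q')}=\mathbb I\{q=q'\}\,\E[X_pX_{p'}/\lambda_q(X)]$. It is positive definite (Lemma \ref{mix}).

\section{PROBLEM SETUP}

We recall the procedure of \citet{ZWX} for detecting a change in $\A$. There are $L$ clusters, given by nonempty sets $E_i$ of ordered pairs of nodes, called edges. Let $\mathcal I^{(i)}$ be the restriction of $\mathcal I$ to $E_i$. Put $c^{(i)}=|E_i|^{-1/2}(\mathcal I^{(i)})^{-1/2}\mathbf 1$, extended by zero outside $E_i$, and $S^{(i)}=\sum_{p,q}c^{(i)}_{pq}S^{(p,q)}$. Then $\Var S^{(i)}(s,t]=t-s$. The statistic and the stopping time are
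\[
\Gamma_t=w^{-1/2}\max_{i\le L}|S^{(i)}(t-w,t]|,\qquad T_b=\inf\{t\in\delta\mathbb N:\ t\ge w,\ \Gamma_t>b\}.
\]
After deleting duplicates, we may assume $c^{(i)}\ne\pm c^{(i')}$ for $i\ne i'$.

All probabilities are computed with no change. The network and the clusters are fixed. Limits are taken as $b\to\infty$, with $w\ge1$ and $\delta\in(0,w]$ \emph{arbitrary} functions of $b$. Positive constants $c,C$ do not depend on $b,w,\delta$, and $\asymp$ means equality up to such constants for large $b$. We write $y=b\sqrt w$, and $|x|$ is the $\ell^1$ norm.

\section{RUN LENGTH OF THE SCAN SCORE PROCEDURE}

\subsection{Exponential Law of the Stopping Time}

\begin{theorem}\label{t1}
For all sufficiently large $b$, all $w\ge1$ and all $\delta\in(0,w]$, we have $cwb^2\le\E T_b<\infty$ and
\[
\sup_{x\ge0}\big|\Pp(T_b>x\,\E T_b)-e^{-x}\big|\le C\,\frac{w+\log\E T_b}{\E T_b}.
\]
In particular, $T_b/\E T_b$ converges to the standard exponential law, uniformly in $w$ and $\delta$.
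\end{theorem}

\begin{remark}\label{empty}
Since $T_b\ge w$, the bound has optimal order whenever $\log\E T_b=O(w)$. The limit law also holds, with the same normalization, if the process starts with no history at time $0$.
\end{remark}

\subsection{Average Run Length in a General Network}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let
\[
\nu(x)=2x^{-2}\exp\Big\{-2\sum_{n\ge1}n^{-1}\Phi(-x\sqrt n/2)\Big\},\qquad\nu(0)=1,
\]
be the overshoot function of \citet{Sieg}. It is continuous, and $\nu(x)\sim2/x^2$ at infinity. The skewness $\kappa_i=\lim_nn^{-1}\E\,S^{(i)}(0,n]^3$ exists (Appendix \ref{regular}). Define
\begin{equation}\label{rate}
\gamma_b=\frac{2b\phi(b)}{w}\,\nu\Big(b\sqrt{2\delta/w}\Big)\sum_{i=1}^L\cosh\Big(\frac{\kappa_ib^3}{6\sqrt w}\Big).
\end{equation}

The range in which $1/\gamma_b$ approximates the ARL depends on the graph. Call an edge $(p,q)$ \emph{fragile} if $c^{(i)}_{pq}\neq0$ for some $i$ and $\alpha_{pq}=\alpha_{qq}=0$. On such an edge, $m$ events at $p$ followed quickly by $n$ events at $q$ give a score of order $mn$, because the denominator in \eqref{score} does not react. Let $d\in\{0,1,\dots,\infty\}$ be the supremum, over fragile edges $(p,q)$, of the lengths of directed walks in the influence graph that end at $p$ and contain no parent of $q$. Set
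\[
\ell_0=\log,\quad\ell_{j+1}=\log\ell_j,\quad\ell_\infty=1,\qquad\psi_d(y)=\sqrt{y\,\ell_d(y)\log y}.
\]

\begin{theorem}\label{t2}
\textup{(a)} If there is a fragile edge, then
\[
\log(\E T_b/w)\asymp\min\{b^2,\psi_d(b\sqrt w)\}.
\]
Moreover, there is $c_0>0$ such that $\gamma_b\E T_b\to1$ whenever $b^2\le c_0\psi_d(b\sqrt w)$.

\textup{(b)} Suppose that there is no fragile edge, and let $\varepsilon>0$. Then $\gamma_b\E T_b\to1$ if $b\le w^{1/4-\varepsilon}$, and $\log(\E T_b/w)\sim b^2/2$ if $b\le w^{1/2-\varepsilon}$.
\end{theorem}

The two terms in (a) balance at $b\asymp w^{1/6}\{\ell_d(w)\log w\}^{1/3}$.

\begin{remark}
If $w/\delta$ is bounded and $b=o(w^{1/6})$, then $\E T_b\sim\sqrt{\pi/2}\,L^{-1}\delta be^{b^2/2}$ in every network. This justifies the scale of \citet{ZWX} in that regime and supplies its constant. If instead $w$ and $\delta$ are fixed and there is a fragile edge, then $\Pp(T_b>x\delta be^{b^2/2})\to0$ for every $x>0$.
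\end{remark}

\subsection{The Exact Transition When $\A=\mathbf 0$}

For Poisson data every edge with nonzero weight is fragile, and $d=0$. Consider an instantaneous burst at nodes $p_1,\dots,p_n$, in this order, whose first $n_0$ events precede the window. The largest score it can produce is
\[
Q_n=\max_{i,\,n_0,\,p_1,\dots,p_n}\Big|\sum_{j<l,\ l>n_0}c^{(i)}_{p_jp_l}/\mu_{p_l}\Big|.
\]
The limit $\Lambda=\lim Q_n/n^2$ exists and is positive (Appendix \ref{poisson}). Put
\[
\psi(y)=\frac12\sqrt{\frac y\Lambda}\,\log y,\qquad b_c(w)=\Big(\frac3{8\Lambda}\Big)^{1/3}w^{1/6}(\log w)^{2/3}.
\]

\begin{theorem}\label{t3}
Let $\A=\mathbf 0$. Then
\begin{equation}\label{var}
\log(\E T_b/w)\sim\min_{0\le v\le1}\Big\{\frac{(1-v)^2b^2}2+\sqrt v\,\psi(b\sqrt w)\Big\}.
\end{equation}
For each $\varepsilon>0$, we have $\gamma_b\E T_b\to1$ if $b\le(1-\varepsilon)b_c(w)$, whereas $\limsup2b^{-2}\log(\E T_b/w)<1$ if $b\ge(1+\varepsilon)b_c(w)$.
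\end{theorem}

\begin{remark}
In \eqref{var}, $v$ is the share of the threshold supplied by a burst. Its optimal value jumps from $0$ to $2/3$ at the transition. For fixed $w$, the threshold that gives a large ARL $T$ is asymptotic to $\Lambda w^{-1/2}(\log T/\log\log T)^2$, while Gaussian calibration gives $\sqrt{2\log T}$.
\end{remark}

\section{EXAMPLES}

\subsection{Dependence on the Influence Graph}
Let the influence graph be a directed path of length $d$ ending at $p$, together with an isolated node $q$, and monitor $(p,q)$. This realizes every finite $d$. A self-loop at $p$ gives $d=\infty$. A self-loop at $q$, however weak, moves the network to part (b) of Theorem \ref{t2}.

\subsection{Star Clusters}
The ARL experiment of \citet{ZWX} has $\A=\mathbf0$, $\mu_q=\beta=1$, and four stars with four outgoing edges each. Here $\E X_p^2=3/2$ and $\E X_p^3=17/6$, and all weights equal $1/\sqrt6$. Conditioning on the center of a star gives $\kappa_i=4\cdot6^{-3/2}\E X_p^3=17/(9\sqrt6)$. An optimal burst puts its first half at the center, so $\Lambda=1/(4\sqrt6)$. For fixed $w$, Theorem \ref{t3} gives $\log\E T_b\sim6^{1/4}\sqrt y\log y$.

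Their choice $w=200$, $\delta=10$ uses thresholds well below $b_c(w)$. Table \ref{tab} compares \eqref{rate} with the simulated values that they report. The formula needs no sampling and is within about $15\%$ of these values.

\begin{table}[h]
\centering
\caption{Formula \eqref{rate}, evaluated with $\nu(x)\approx e^{-0.583x}$ and rounded, against Table 2 of \citet{ZWX}.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
$b$&3.3718&3.5824&3.6625&3.8352\\\hline
Simulated ARL&9189&17158&21773&41701\\\hline
$1/\gamma_b$&9600&19000&25000&46000\\\hline
\end{tabular}
\end{table}

\section{CONCLUSION}

The run length of the scan score procedure is asymptotically exponential for every choice of window and update interval. Its mean follows a skewness-corrected Gaussian formula when the window is long relative to the threshold. When a fragile edge is monitored and the window is short, bursts determine the mean, at a cost that can be read from the influence graph. We have not identified the constant in Theorem \ref{t2}(a) for $\A\ne\mathbf0$, nor the ARL beyond $b=w^{1/2-\varepsilon}$ in networks without fragile edges.

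\appendix
\section{Proof of Theorem \ref{t1}}

\begin{lemma}\label{mix}
\textup{(i)} $X(0)$ and $S^{(i)}(0,1]$ have all moments, and $\E_x|X(t)|^2\le C(1+|x|^2e^{-ct})$.

\textup{(ii)} The law of $X(t)$ started at $x$ is within $C(1+|x|)e^{-ct}$ of the stationary law in total variation. Hence the strong mixing coefficient of $X$ at lag $t$ is at most $Ce^{-ct}$.

\textup{(iii)} $\mathcal I$ is positive definite, and $\Pp(\Gamma_t>b)>0$ for all $b$ and $w\ge1$.
\end{lemma}

\begin{proof}
The generator of $X$ is $\mathcal Lf=-\beta x\cdot\nabla f+\sum_q\lambda_q(x)\{f(x+e_q)-f(x)\}$. The vector $v=(\beta I-\A)^{-1}\mathbf1$ is positive, and $F(x)=v\cdot x$ satisfies $\mathcal LF=v\cdot\mu-|x|$. For each integer $r\ge1$ we get $\mathcal LF^r\le C_r-c_rF^r$, so $\E_xF(X(t))^r\le e^{-c_rt}F(x)^r+C_r/c_r$. Together with $|S^{(i)}(0,1]|\le C(1+|X(1)|)^2$, this gives (i).

Given $R$, choose $t\ge1$ with $Re^{-\beta t}\le(1-e^{-\beta})/2$. Start from $|x|\le R$, and require no event before $t-1$ and exactly one event per node in $(t-1,t]$. The joint density of these event times is bounded below. The law of $X(t)$ therefore dominates a fixed multiple of Lebesgue measure on $[(1+e^{-\beta})/2,1]^M$.

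Harris' theorem \citep{HM} concerns a kernel $P$ with $PF\le aF+C$, $a<1$, that has a common minorizing measure on $\{F\le R'\}$ for some $R'>2C/(1-a)$. It gives geometric convergence in total variation, with a prefactor of order $1+F(x)$. Taking $R$ large proves (ii). The minorization also shows that $X(0)$ is not supported on a hyperplane, so $\mathcal I$ is positive definite.

Finally, let $c^{(i)}_{pq}\ne0$. We have
\[
\E_xS^{(i)}(0,w]^2\ge\int_0^1\E_x\frac{(\sum_{r}c^{(i)}_{rq}X_r(t))^2}{\lambda_q(X(t))}\,dt .
\]
The integrand is convex in $X(t)$, and $\E_xX(t)=e^{t(\A^\top-\beta I)}x+O(1)$. If $x=ne_p+O(1)$ with $n$ large, Jensen's inequality for small $t$ bounds the integral below by $cn$. Such states have positive probability for arbitrarily large $n$, since any number of events can occur at $p$ in $(-1,0]$ with none elsewhere. Thus $S^{(i)}(0,w]$ is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
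Times in this proof are multiples of $\delta$. Call $t$ an alarm if $\Gamma_t>b$. Let $G(t)$ be the probability of no alarm in $[0,t)$, and let $\pi=1-G$. By stationarity, $G(t)=\Pp(T_b-t_0\ge t)$ for some $t_0\in[w,2w)$.

By Lemma \ref{mix}, $m=\min\{t:G(t)\le1/2\}$ is finite. Doob's inequality gives $\pi(t)\le8L\lceil t/w\rceil/b^2$, so $m\ge cwb^2$. Let $g$ be the first grid time after $w+C_1\log m$. For large $C_1$, events determined by $\Gamma$ before and after a gap of length $g$ have covariance at most $m^{-10}$ in absolute value. Put $\epsilon=g/m$. Then $\epsilon\ge1/m$, and $\epsilon\to0$ uniformly.

The difference $G(t)-G(t+\delta)$ is the probability of an alarm at $0$ and none in $[-t,0)$, so it is nonincreasing. Hence $G(t-g)-G(t)\le g/t$ for $t\ge g$, and $G(m)\ge1/2-\epsilon$. Considering no alarm in $[0,m)$ and an alarm in $[m+g,m+2g)$, we find
\[
G(m)\pi(g)-m^{-10}\le G(m)-G(m+2g)\le2\epsilon .
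\]
Thus $\pi(g)\le C\epsilon$. Ignoring alarms in $[s,s+g)$ changes $G(s+t)$ by at most $G((s-g)^+)\pi(g)+m^{-10}$. Ignoring alarms in $[0,g)$ changes $G(t)$ by at most $\pi(g)$. Therefore
\begin{equation}\label{mult}
|G(s+t)-G(s)G(t)|\le C\epsilon\,G((s-g)^+)+2m^{-10}.
\end{equation}
Next take $j$ stretches of length $m$, separated either by gaps of length $g$ or by gaps of length between $w+j$ and $2w+j$. The probability that none contains an alarm is at most $2^{-j}+2m^{-10}$ or $Ce^{-cj}$, respectively. So
\begin{equation}\label{far}
G(t)\le Ce^{-ct/m}+2m^{-10},\qquad G(t)\le Ce^{-c\sqrt{t/m}}.
\end{equation}

Define $\lambda\asymp1/m$ by $G(m)=e^{-\lambda m}$, and let $f(t)=\log G(t)+\lambda t$ on $[0,m]$. Then $f(m)=0$, and \eqref{mult} gives $|f(s+t)-f(s)-f(t)|\le C\epsilon$ for $s+t\le m$. If $t^*$ maximizes $|f|$, then $s=\min(t^*,m-t^*)$ has $|f(s)|\ge\max|f|-C\epsilon$. Considering $f(2s)$ gives $\max|f|\le3C\epsilon$. Iterating \eqref{mult} with $t=m$, and using \eqref{far} and $G(m)\le1/2$, we obtain
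\[
|G(t)-e^{-\lambda t}|\le C\epsilon e^{-ct/m}+Cm^{-10}\qquad(t\ge0).
\]
Sum this over grid times $t\le m^2$, and use the second bound in \eqref{far} beyond $m^2$. The result is $\E T_b=\lambda^{-1}(1+O(\epsilon))\asymp m$. A shift by $O(w)$ and a change of scale by $1+O(\epsilon)$ alter $e^{-\lambda t}$ by $O(\epsilon)$, uniformly in $t$. This proves the theorem.
\end{proof}

For Remark \ref{empty}, Lemma \ref{mix}(ii) couples the empty start to the stationary process from time $b$ on, with probability $1-o(1)$. By Doob's inequality and Lemma \ref{mix}(i), either version stops before $w+b$ with probability $O((1+b/w)/b^2)$.

We record two consequences. For fixed $H\ge1$, let $t_H=\delta\lceil Hw/\delta\rceil$ and $\pi_H=\pi(t_H)$. With $x=\E T_b/w$, subadditivity of $\pi$ gives $\pi_1\ge c/x$, and the theorem gives $\pi_1\le C(1+\log x)/x$. Hence
\begin{equation}\label{logred}
\log(\E T_b/w)\sim-\log\pi_1 .
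\end{equation}
If $\log\E T_b\le w$, the theorem also gives
\begin{equation}\label{sharpred}
\pi_H\,\E T_b/t_H=1+O(1/H)+o(1).
\end{equation}

\section{Proof of Theorem \ref{t2}}

We split the score into a bounded, finitely dependent sum and a remainder that is controlled by an independent random variable. Constants may now depend on $H$ and $\varepsilon$. We pass to subsequences freely.

\subsection{Separating the Bursts}

In the representation of \citet{HO}, immigrants arrive at node $q$ at rate $\mu_q$. Each event at $p$ has a Poisson$(\alpha_{pq}/\beta)$ number of children at $q$, after independent exponential delays of rate $\beta$. \emph{Block} $j\in\mathbb Z$ consists of the immigrants in $(j-1,j]$ and all their descendants. Let $m_j$ be its number of events, plus the time by which its last event exceeds $j$, if it does. The blocks are i.i.d.\ up to translation. The total progeny of a subcritical Poisson branching process has an exponential moment, and the excess time is at most the sum of the delays. So $m_j$ has an exponential moment.

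Fix $\eta\in(0,1/2000]$, and put $k=\lceil y^\eta\rceil$ and $h=\lceil y^2\rceil$. Note that $w=o(h)$. Call block $j$ \emph{bad} if $m_j>k$. Form $\tilde N$ by replacing each bad block with an independent block conditioned not to be bad. Then $\tilde N$ has i.i.d.\ blocks and \emph{is independent of the positions and contents of the bad blocks}. It has at most $Ck^2$ events in any unit interval. Let $B$ be the set of events of the bad blocks and $B'$ that of their replacements. Write $X^B$ and $X^{B'}$ for $X$ computed from these events alone. Define
\[
Z=1+\sum_{j\le h}m_j\,\mathbb I\{m_j>\max(k,-j/2)\},
\]
and call the blocks contributing to this sum \emph{counted}. For small $c$, we have $\E e^{cZ}\le e^c\prod_{j\le h}(1+Ce^{-c\max(k,-j/2)})\le C$. Hence
\begin{equation}\label{Z}
\Pp(Z\ge z)\le Ce^{-cz}.
\end{equation}
An uncounted bad block $j\le h$ has $j<-2k$. It and its replacement each have at most $|j|/2$ events, none after time $j/2$. Together these blocks contribute at most $Ce^{-ck-\beta t}$ to $|X^B(t)|+|X^{B'}(t)|$ for $t\ge0$. Thus $B$ has at most $Z$ events in $(0,h]$, and
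\begin{equation}\label{mass}
\sup_{[0,h]}|X^B|\le Z,\qquad\sum_{j=1}^h\sup_{[j-1,j]}|X^B|\le CZ .
\end{equation}
The same holds for $B'$. Also $|X-X^B|\le Ck^2$.

Let $\hat X(t)$ be $X(t)$ computed from the events of $\tilde N$ in $(t-k,t]$. Define $\hat S^{(i)}$ as $S^{(i)}$, with $(\tilde N,\hat X)$ in place of $(N,X)$. Let $\xi_j\in\mathbb R^L$ be the centered version of $\hat S(j-1,j]$, and put
\[
W(s,t]=\sum_{s<j\le t}\xi_j,\qquad\zeta_j=(S^{(i)}(j-1,j])_{i\le L}.
\]
The sequence $(\xi_j)$ is stationary, and $|\xi_j|\le Ck^4$. Sets of its terms at index distance at least $3k$ are independent.

\begin{lemma}\label{dec}
We have $\|\xi_j-\zeta_j\|_{L^3}\le Ce^{-ck}$. For $0\le s\le t\le h$,
\begin{equation}\label{split}
|S^{(i)}(s,t]-W^{(i)}(s,t]-U^{(i)}(s,t]|\le Ck^4Z,
\end{equation}
where, with $B_q$ the times of the events of $B$ at $q$,
\[
U^{(i)}(s,t]=\sum_{p,q}c^{(i)}_{pq}\sum_{\tau\in B_q\cap(s,t]}\frac{X^B_p(\tau-)}{\lambda_q(X(\tau-))}.
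\]
\end{lemma}

\begin{proof}
The function $f(x)=x_p/\lambda_q(x)$ satisfies $f(x)\le C|x|$ and $|f(x)-f(x')|\le C(1+|x'|)|x-x'|$. Also $X-\hat X=X^B-X^{B'}+O(k^2e^{-\beta k})$. With probability at least $1-Ce^{-ck}$ no block is counted, and then $|\hat S(0,1]-\zeta_1|\le Ce^{-ck}$. On the complement, use the Cauchy--Schwarz inequality and Lemma \ref{mix}(i). This proves the first claim, and shows that the centering is $O(e^{-ck})$ per unit time.

Now compare $S$ with $\hat S$, using \eqref{mass}. The events common to $N$ and $\tilde N$ give a difference of at most $Ck^4Z$. The events of $B'$ contribute $O(k^2Z)$, and those of $B$ contribute $U+O(k^2Z)$. The time integrals differ by $O(Z)$. Rounding $s$ and $t$ in $\hat S$ costs $O(k^4)$.
\end{proof}

Put
\[
V_{pq}=\sum_{\tau\in B_q\cap(0,h]}\frac{X_p^B(\tau-)}{\lambda_q(X^B(\tau-))},\qquad D=Ck^4Z+C\sum V_{pq},
\]
where the last sum runs over the edges with a nonzero weight. Then $D$ is independent of $W$, and $|S^{(i)}-W^{(i)}|\le D$ on all subintervals of $(0,h]$. Let $Y^*$ be the maximum of $|W^{(i)}(t,t+w]|$ over $i$ and over grid times $t\in[0,t_H)$. It involves only $O(w)$ distinct sums. By stationarity,
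\begin{equation}\label{sandwich}
\Pp(Y^*>y+D)\le\pi_H\le\Pp(Y^*>y-D).
\end{equation}
If $b>w^{1/5}$, then $b^2>y^{4/7}$. In that case, Hoeffding's inequality on each residue class modulo $3k$ gives, for fixed $v>0$,
\begin{equation}\label{hoef}
\Pp(Y^*>vy)\le Cwk\exp(-cv^2b^2/k^{10})\le\exp(-y^{0.55}).
\end{equation}

\subsection{The Cost of a Burst}

Let $u_0=\lfloor y^{1/4}\rfloor$. For $u\ge u_0$ we have $k\le Cu^{1/500}$ and $h\le Cu^8$.

\begin{lemma}\label{Dtail}
Uniformly for $u_0\le u\le y$, we have $\Pp(D\ge u)\le Ce^{-cu/k^4}$ if there is no fragile edge, and $\Pp(D\ge u)\le e^{-c\psi_d(u)}$ otherwise.
\end{lemma}

\begin{proof}
If $\alpha_{pq}>0$, then $V_{pq}\le CZ$. If $\alpha_{qq}>0$, the $l$th point of $B_q$ in a unit interval has $\lambda_q(X^B)\ge cl$, so $V_{pq}\le CZ\log(2Z)$ by \eqref{mass}. Without fragile edges, $D\ge u$ therefore forces $Z\ge cu/k^4$, and \eqref{Z} applies.

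\emph{Reduction to a product.} Suppose now that there are fragile edges, and put $z=\sqrt u\log^2u$. By \eqref{Z} we may assume $Z\le z$. Then $D\ge u$ forces $V_{pq}\ge cu$ for some fragile $(p,q)$. Call a time $t$ \emph{quiet} if $\lambda_q(X(t-))\le u^{1/10}$. At other times $\lambda_q(X^B(t-))\ge u^{1/10}/2$, so these times contribute at most $2z^2u^{-1/10}=o(u)$ to $V_{pq}$. The unit intervals on which $|X^B|\le\sqrt u/\log^3u$ contribute $O(u/\log u)$. By \eqref{mass}, at most $C\log^5u$ unit intervals remain.

Let $x^*$ be the supremum of $X_p(t-)$ over quiet $t\in(0,h]$. Let $n^*$ be the largest number of quiet events at $q$ in any $\lfloor\log^6u\rfloor$ of the intervals $(j-1,j]$, $1\le j\le h$. We have shown that $x^*n^*>c_1^2u$ for some $c_1>0$. Hence $x^*>x$ or $n^*>n$, where
\[
x=c_1\psi_d(u)/\ell_d(u)\ge c_1\sqrt u,\qquad n=c_1\psi_d(u)/\log u .
\]

\emph{Bound for $n^*$.} A counting process whose compensator is at most $a\le n$ exceeds $n$ with probability at most $(ea/n)^n$. Quiet events at $q$ have intensity at most $u^{1/10}$, so
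\[
\Pp(n^*>n)\le h^{\log^6u}(eu^{1/10}\log^6u/n)^n\le e^{-c\psi_d(u)}.
\]

\emph{Bound for $x^*$.} If $d=\infty$, use $x^*\le Z+Ck^2$ and \eqref{Z}. Let $d<\infty$. Let $\mathcal P$ be the set of parents of $q$. Let $\mathcal G\ni p$ be the set of nodes from which a walk avoiding $\mathcal P$ leads to $p$. Every parent of a node of $\mathcal G$ lies in $\mathcal G\cup\mathcal P$. For $r\in\mathcal G$, let $d(r)\le d$ be the length of the longest walk that avoids $\mathcal P$ and ends at $r$. Set
\[
a_r=\tfrac15\ell_{d(r)}(u),\qquad F(s)=\sum_{r\in\mathcal G}a_rX_r(s).
\]
For an arrow $r\to r'$ within $\mathcal G$ we have $d(r')>d(r)$, so $e^{a_{r'}}\le\ell_{d(r)}(u)^{1/5}=o(a_r)$. Also $e^{a_r}\le u^{1/5}$ for all $r$. Thus, as long as $\sum_{r\in\mathcal P}X_r(s)\le u^{1/5}$,
\begin{equation}\label{drift}
\sum_{r\in\mathcal G}\lambda_r(X(s))(e^{a_r}-1)\le\tfrac\beta2F(s)+Cu^{2/5}.
\end{equation}

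Fix $1\le j\le h$, and let $s_0=j-\lceil(\log u)/(20\beta)\rceil$. On $[s_0,j]$ consider
\[
\exp\big\{e^{-\beta(j-s)/2}F(s)-Cu^{2/5}(s-s_0)\big\},
\]
stopped when $\sum_{\mathcal P}X_r$ first exceeds $u^{1/5}$. Between jumps, $F$ decays at rate $\beta$. By \eqref{drift} and the inequality $e^{ga}-1\le g(e^a-1)$ for $0\le g\le1$, the stopped process is a nonnegative supermartingale. If $|X(s_0)|\le z$, its initial value is $e^{o(\sqrt u)}$.

If $t\in(j-1,j]$ is quiet, then $\sum_{\mathcal P}X_r\le Cu^{1/10}e^{\beta(j-s_0)}\le u^{1/5}$ on $[s_0,t)$, so no stopping occurs before $t$. If also $X_p(t-)>x$, the supermartingale exceeds $\exp\{cx\ell_d(u)\}$. Its maximal inequality and a union bound over $j$ give
\[
\Pp(x^*>x)\le he^{-cx\ell_d(u)}+h\,\Pp(|X(0)|>z)\le e^{-c\psi_d(u)},
\]
where we used $|X(0)|\le Z+Ck^2$.
\end{proof}

\begin{lemma}\label{burst}
If there is a fragile edge, then $\pi_1\ge e^{-C\psi_d(y)}$.
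\end{lemma}

\begin{proof}
Take a fragile edge $(p,q)$ attaining $d$, and $i$ with $c^{(i)}_{pq}\ne0$. Put $x=\lceil C_2\psi_d(y)/\ell_d(y)\rceil$ and $n=\lceil C_1y/x\rceil$. We choose $C_1$ large first, and then $C_2\ge2C_1$ large. Then $n\le x/C_2$.

The cost of an event means minus the logarithm of its conditional probability. Suppose that $|X|=O(z')$ at the start of a unit interval, and that the intensity of node $r$ is at least $g$ throughout it. By the likelihood formula, exactly $z\le z'$ events at $r$ and none elsewhere cost at most $z\log(z/g)+O(z')$.

Take a walk $r_0\to\dots\to r_l=p$ containing no parent of $q$. Start from $|X(-l-1)|\le C$, which has probability at least $1/2$. For $0\le j\le l$, require exactly $z_j$ events at $r_j$ in $(j-l-1,j-l]$ and none elsewhere, with $z_l=x$. In stage $j\ge1$ we may take $g=cz_{j-1}$.

If $d<\infty$, let $l=d$ and $z_j=\lceil x/\ell_j(x)\rceil$ for $j<d$. Each stage $j<d$ costs $O(z_j\ell_j(x))=O(x)$, and the last costs $O(x\ell_d(x))$. If $d=\infty$, let $l=\lceil\log x/\log C_2\rceil$ and $z_j=\lceil xC_2^{j-l}\rceil$; the total cost is $O(x)$. In both cases $\sum_{j<l}z_j\le3x/C_2$.

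Finally, require exactly $n$ events at $q$ in $(0,1]$ and none elsewhere, at cost $O(x+n\log n)$. The total cost is $O(\psi_d(y))$.

No parent of $q$ has fired, so $\lambda_q\le C$ on $(0,1]$. On this interval $X_p\ge e^{-2\beta}x$, and the other coordinates sum to at most $5x/C_2$. For large $C_2$, each of the $n$ events therefore moves $S^{(i)}$ by at least $cx$ in the same direction, with $c$ independent of $C_1$ and $C_2$. The time integral is $O(x)=o(y)$. Thus $|S^{(i)}(0,1]|\ge3y$ for large $C_1$. Given all this, $S^{(i)}(1,w]$ has mean zero and variance $O(w+x^2)=o(y^2)$, by Lemma \ref{mix}(i). Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{The Bounded Part}\label{regular}

The $\zeta_j$ are stationary ergodic martingale differences. Their covariance matrix $\Sigma$ has unit diagonal, and $|\Sigma_{ii'}|\le\rho$ for some $\rho\in[0,1)$ and all $i\ne i'$. Let $Y=\sum_ja_j\cdot\xi_j$, with $O(w)$ nonzero bounded vectors $a_j$. By Lemma \ref{dec}, replacing $\xi$ by $\zeta$ changes the first three moments of $Y$ by $o(1)$. In particular,
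\begin{equation}\label{variance}
\Var Y=\sum_ja_j^\top\Sigma a_j+o(1).
\end{equation}
By Lemma \ref{mix} and the covariance inequality for strong mixing, applied across the largest gap, $|\E\zeta^{(i)}_0\zeta^{(i)}_l\zeta^{(i)}_{l'}|\le Ce^{-c(|l|+|l'|)}$. So $\kappa_i$ exists and is the sum of these moments. Call $Y$ a \emph{step sum} if $Y=\sigma\sum_ja(j)\xi_j^{(i)}$, where $\sigma=\pm1$, $0\le a\le1$, and $a$ has at most $20$ jumps. For a step sum, $\E Y^3=\sigma\kappa_i\sum a(j)^3+O(1)$.

We use the following bound from \citet[Chapter 9]{FMN}. Consider a sum of $n$ variables bounded by $a$ in absolute value, with a dependency graph of maximal degree $\Delta$. Its $r$th cumulant is at most $2^{r-1}r^{r-2}n(\Delta+1)^{r-1}a^r$ in absolute value. For $Y$ this is at most $r!\,w(Ck^5)^r$. Hence $\K_Y(z)=\log\E e^{zY}$ is analytic for $|z|\le ck^{-5}$, and there
\begin{equation}\label{cgf}
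\K_Y(z)=\tfrac12z^2\Var Y+\tfrac16z^3\E Y^3+O(wk^{20}|z|^4),\qquad|\K_Y'''(z)|\le Cwk^{15}.
\end{equation}

Put $\theta=b/\sqrt w$, so that $\theta y=b^2$, and take $\eta\le\varepsilon/100$. If $b\le w^{1/2-\varepsilon}$, then $\theta k^{15}\to0$. So $Y=\pm W^{(i)}(t,t+w]$ satisfies $b^{-2}\K_Y(s\theta)\to s^2/2$ for each real $s$. The G\"artner--Ellis theorem gives, for fixed $v>0$ and uniformly in $t$,
\begin{equation}\label{mdp}
\log\Pp(\pm W^{(i)}(t,t+w]>vy)\sim-v^2b^2/2 .
\end{equation}

For the rest of this subsection, let $b\le w^{1/4-\varepsilon}$. The remainder in \eqref{cgf} is then $o(1)$ for $|z|\le2\theta$. Chernoff's bound at $z=(y-u)/w$ gives, for $0\le u\le y$,
\begin{equation}\label{chern}
\begin{split}
\Pp(Y^*>y-u-1)&\le Cw\exp\Big\{-\frac{(y-u)^2}{2w}+\frac{\max_i|\kappa_i|\,b^3}{6\sqrt w}\Big\}\\
&\le Cw^3\gamma_b\exp\Big\{\frac{2yu-u^2}{2w}\Big\}.
\end{split}
\end{equation}
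The second inequality uses $\nu(b\sqrt{2\delta/w})\ge c/b^2$.

\begin{lemma}\label{pick}
If $b\le w^{1/4-\varepsilon}$ and $y'=y+o(1/\theta)$, then $\Pp(Y^*>y')\sim t_H\gamma_b$.
\end{lemma}

\begin{proof}
\emph{Step 1: one sum.} Let $Y$ be a step sum with $\sum a^2\ge w/4$, and tilt its law by $e^{\theta Y}$. By \eqref{cgf}, the standardized tilted variable has characteristic function $\exp\{-t^2/2+O(|t|^3k^{15}/\sqrt w)\}$ for $|t|\le c\sqrt w/k^{15}$. By Esseen's smoothing inequality, its Kolmogorov distance from the normal law is $O(k^{15}/\sqrt w)=o(1/b)$. Under the tilt, $\theta Y$ has mean $\theta^2\Var Y+o(b)$ and variance $(1+o(1))\theta^2\Var Y$. Now
\[
\Pp(\theta Y>b^2+x)=e^{\K_Y(\theta)-b^2-x}\,\E_\theta\,g(\theta Y-b^2-x),\qquad g(s)=e^{-s}\mathbb I\{s>0\},
\]
and $g$ has integral $1$ and total variation $2$. Therefore
\begin{equation}\label{tail}
\Pp(\theta Y>b^2+x)\le Cb^{-1}e^{\K_Y(\theta)-b^2-x}\qquad(x\in\mathbb R).
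\end{equation}
If $\sum a^2=w+O(\theta^{-2})$, this is an asymptotic equality with $C=(2\pi)^{-1/2}$, locally uniformly in $x$.

\emph{Step 2: short intervals.} Fix $K$. Let $\omega$ be the maximum of $\theta|W^{(i)}(s,s']|$ over subintervals of a given interval of length $K\theta^{-2}$. Cut that interval into runs of $3k$ indices. The run sums are centered, are bounded by $Ck^5=o(1/\theta)$, and have variance $O(k)$. The odd runs are independent, as are the even runs. Doob's inequality for the exponentials of their partial sums, followed by Cauchy--Schwarz, gives $\E e^{r\omega}\le C(r,K)$ for each $r$. Also, by Lemma \ref{dec} and the martingale invariance principle, $s\mapsto\theta W^{(i)}(t,t+s\theta^{-2}]$ converges weakly to standard Brownian motion.

\emph{Step 3: one segment.} Fix $i$ and $\sigma$, and write
\[
Y(t)=\sigma W^{(i)}(t,t+w],\qquad p_{i\sigma}=b^{-1}\phi(b)\exp\{\sigma\kappa_ib^3/(6\sqrt w)\}.
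\]
An exceedance is a grid time $t$ with $Y(t)>y'$. Assume $\theta^2\delta\to a\in[0,\infty]$, and first let $a<\infty$. Take a segment $[t,t+\Delta)$ with endpoints on the grid and $\theta^2\Delta\to K>1$, where $K\in a\mathbb N$ if $a>0$. For $0\le s<\Delta$,
\[
Y(t+s)=\sigma W^{(i)}(t+s,t+\Delta]+Y_0+\sigma W^{(i)}(t+w,t+w+s]+O(k^5),
\]
where $Y_0=\sigma W^{(i)}(t+\Delta+3k,t+w-3k]$. The three parts are independent, and
\[
\K_{Y_0}(\theta)=b^2/2+\sigma\kappa_ib^3/(6\sqrt w)-K/2+o(1).
\]
Condition on the two outer parts and apply Step 1. Step 2 supplies weak convergence and uniform integrability. The probability of an exceedance in the segment, divided by $p_{i\sigma}$, thus tends uniformly in $t$ to
\[
e^{-K/2}\,\E\sup_se^{\mathsf B_1(K)-\mathsf B_1(s)+\mathsf B_2(s)}=\E\sup_se^{\sqrt2\,\mathsf B_1(s)-s}=:\mathcal H_a(K).
\]
Here $\mathsf B_1,\mathsf B_2$ are independent Brownian motions, and $s$ ranges over $a\mathbb Z\cap[0,K)$, or over $[0,K)$ if $a=0$. The equality is the Cameron--Martin formula. It is known that $\mathcal H_a(K)/K\to\nu(\sqrt{2a})$ as $K\to\infty$; see \citet[Proposition 2.2]{BJ}.

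\emph{Step 4: two cells.} A cell is an interval of length at most $\theta^{-2}$. Take cells with left ends $t$ and $t'=t+r\theta^{-2}$. Form $Y_0$ from $\{Y(t)+Y(t')\}/2$ by deleting the indices within $3k$ of the four intervals of length $\theta^{-2}$ that start at $t,t',t+w,t'+w$. Exceedances in both cells imply $\theta Y_0>b^2-C\omega-1$, where $\omega$ is the sum of the four maxima from Step 2. It is independent of $Y_0$. With $l=\min(t'-t,w)$, the weights of $Y_0$ satisfy
\[
\sum a(j)^2=w-l/2+O(\theta^{-2}),\qquad\sum a(j)^3=w-3l/4+O(\theta^{-2}).
\]
By \eqref{cgf} and \eqref{tail}, the probability of exceedances in both cells is at most
\begin{equation}\label{pair}
Cp_{i\sigma}\exp\{-\min(r,b^2)/5\}.
\end{equation}
If the two exceedances belong to different pairs $(i,\sigma)$, the same construction has $\Var Y_0\le(1+\rho)w/2+O(1)$. Chernoff's bound at $\theta$ then gives probability at most $\exp\{-(3-\rho)b^2/4+o(b^2)\}$. There are $O(b^4)$ pairs of cells and $w\gamma_b=e^{-b^2/2+o(b^2)}$, so these intersections are negligible.

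\emph{Step 5: summation.} Let $a<\infty$. Divide $[0,t_H)$ into $J\sim\theta^2t_H/K$ segments; an incomplete last one contributes $O(p_{i\sigma})$. Divide each segment into $\lceil\theta^2\Delta\rceil$ equal cells. At most $lJ$ pairs of cells at index distance $l$ lie in different segments, and $l=O(b^2)$. By \eqref{pair}, the double sum in Bonferroni's inequality is at most $CJp_{i\sigma}$, with $C$ independent of $K$. Letting $b\to\infty$ and then $K\to\infty$, the probability of an exceedance in $[0,t_H)$ is asymptotic to
\[
t_H\theta^2\nu(\theta\sqrt{2\delta})\,p_{i\sigma}.
\]
If $a=\infty$, apply Bonferroni's inequality to the individual grid times. Step 1 and \eqref{pair} give $(1+o(1))p_{i\sigma}t_H/\delta$, which agrees with the last display. Summing over $(i,\sigma)$ gives $t_H\gamma_b$.
\end{proof}

\subsection{Combining the Two Parts}

By \eqref{sandwich} and independence,
\begin{equation}\label{conv}
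\pi_H\le\Pp(Y^*>y-u_0)+\sum_{u=u_0}^{\lfloor y\rfloor}\Pp(D\ge u)\,\Pp(Y^*>y-u-1).
\end{equation}

\begin{lemma}\label{transfer}
Suppose that $b\le w^{1/4-\varepsilon}$ and
\begin{equation}\label{crit}
\Pp(D\ge u)\le\exp\Big\{-\frac{2yu-u^2}{2w}-y^{1/10}\Big\}\qquad(u_0\le u\le y).
\end{equation}
Then $\gamma_b\E T_b\to1$.
\end{lemma}

\begin{proof}
By \eqref{chern}, the sum in \eqref{conv} is $o(w\gamma_b)$. Also $\pi_H\ge\Pp(Y^*>y+u_0)\Pp(D<u_0)$, and $\theta u_0\to0$. Lemma \ref{pick} gives $\pi_H\sim t_H\gamma_b$. By \eqref{logred}, $\log\E T_b=O(b^2+\log w)=o(w)$. Apply \eqref{sharpred} and let $H\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Whenever Lemma \ref{transfer} applies, it also gives $\log(\E T_b/w)\sim b^2/2$.

(a) Take $\varepsilon=1/20$. If $b^2\le c_0\psi_d(y)$, then eventually $b\le w^{1/5}$. Since $\psi_d(u)/u$ is eventually decreasing, $yu/w=b^2u/y\le c_0\psi_d(u)$ for $u_0\le u\le y$. For small $c_0$, Lemma \ref{Dtail} therefore yields \eqref{crit}.

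If $b^2>c_0\psi_d(y)$, use $\pi_1\le\Pp(Y^*>y/2)+\Pp(D\ge y/2)$. Bound the first term by \eqref{chern} when $b\le w^{1/5}$, and by \eqref{hoef} otherwise. With Lemma \ref{Dtail}, this gives $\pi_1\le e^{-c\psi_d(y)}$. Lemma \ref{burst} and \eqref{logred} complete the proof of (a).

(b) Since $\theta k^4\to0$, Lemma \ref{Dtail} yields \eqref{crit} for $b\le w^{1/4-\varepsilon}$. It remains to treat $w^{1/5}<b\le w^{1/2-\varepsilon}$. Here $\log w=o(b^2)$, so \eqref{mdp} gives $\log\Pp(Y^*>vy)\sim-v^2b^2/2$ for each $v>0$. For fixed $v\in(0,1)$, we have $\Pp(D\ge vy)\le Ce^{-cvy/k^4}$, and $y/(k^4b^2)\to\infty$. Hence \eqref{sandwich} gives $-\log\pi_1\sim b^2/2$, and \eqref{logred} applies.
\end{proof}

\section{Proof of Theorem \ref{t3}}\label{poisson}

Deleting a uniformly chosen letter from a word $p_1\cdots p_n$ multiplies the sum defining $Q_n$ by $(n-2)/n$ on average. So $Q_n/\{n(n-1)\}$ is nonincreasing, and $\Lambda$ exists. If some $c^{(i)}_{qq}\ne0$, the word $q\cdots q$ shows that $\Lambda>0$. Otherwise take $c_{pq}^{(i)}\neq0$, and use $n_0=\lfloor n/2\rfloor$ letters $p$ followed by letters $q$.

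Take $\eta=1/2000$. When $\A=\mathbf0$, block $j$ is the set of events in $(j-1,j]$, and $U$ depends only on $B$. We may therefore redefine
\[
D=Ck^4Z+\max_i\sup_{0\le s\le t\le h}|U^{(i)}(s,t]|.
\]
Inequalities \eqref{sandwich} and \eqref{conv}, and Lemma \ref{transfer}, remain valid.

\begin{lemma}\label{pb}
\textup{(i)} Uniformly for $u_0\le u\le y$, we have $\Pp(D\ge u)\le e^{-(1-o(1))\psi(u)}$.

\textup{(ii)} For fixed $v>0$, there is an event independent of $W$, of probability at least $e^{-(1+o(1))\sqrt v\psi(y)}$, on which
\[
\sigma S^{(i)}(0,w]\ge\sigma W^{(i)}(0,w]+(v-o(1))y
\]
for some nonrandom $i$ and $\sigma=\pm1$.
\end{lemma}

\begin{proof}
(i) As before, assume $Z\le z=\sqrt u\log^2u$. The counted blocks then have $-2z<j\le h$. Call one \emph{large} if it has at least $\sqrt u/\log^3u$ events. There are at most $\log^5u$ large blocks; let $n$ be their total number of events.

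The quantity $U^{(i)}(s,t]$ is a sum of terms $c^{(i)}_{pq}\mu_q^{-1}e^{-\beta(\tau-\tau')}$ over pairs $\tau'<\tau$ in $B$ with $\tau\in(s,t]$. Pairs with a member outside the large blocks contribute at most $Cz\sqrt u/\log^3u=o(u)$. The remaining sum is multilinear in the factors $e^{-\beta\cdot\mathrm{gap}}\in[0,1]$ of consecutive events. Its absolute value is largest when each factor is $0$ or $1$. It is thus at most $\sum_aQ_{n_a}$ for some integers with $\sum_an_a\le n$. For each $\epsilon>0$, this is at most $(\Lambda+\epsilon)n^2+C_\epsilon n$.

Hence $D\ge u$ forces $n\ge n_1=(1-o(1))\sqrt{u/\Lambda}$. A union bound over the positions of the large blocks bounds the probability of this by
\[
(h+2z+1)^{\log^5u}(C\log^5u/n_1)^{n_1}=e^{-(1-o(1))\psi(u)}.
\]

(ii) Let $n=\lceil\sqrt{vy/\Lambda}\rceil$. Take $i$, $\sigma$, $n_0$ and a word attaining $Q_n$, and add $k+1$ arbitrary letters at each end. Put $\epsilon=1/\log y$. Require that block $0$ consist of the first $n_0+k+1$ letters, in order, within $(-\epsilon,0]$. Require that block $1$ consist of the others, in order, within $(0,\epsilon]$, and that no other block be counted. With $n'=n+2k+2$, this event has probability at least
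\[
c\,(\epsilon\min_q\mu_q)^{n'}/n'!=e^{-(1+o(1))\sqrt v\psi(y)}.
\]
It is determined by the bad blocks. On it, $\sigma U^{(i)}(0,w]=Q_n+O(kn+\epsilon n^2)$ and $k^4Z=o(y)$. Now use \eqref{split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $r=2\psi(y)/b^2$. The right side of \eqref{var} is $I=b^2J(r)/2$, where $J(r)=\min_{0\le v\le1}\{(1-v)^2+r\sqrt v\}$. We have $J(r)\sim r$ as $r\to0$. Moreover, $J(r)<1$ exactly when
\[
r<r_*:=\max_{0\le v\le1}(2-v)\sqrt v=\sqrt{32/27},
\]
the maximum being attained at $v=2/3$. The ratio $r$ decreases in $b$ for large $b$. At $b=sb_c(w)$ it tends to $s^{-3/2}r_*$ as $w\to\infty$, and for bounded $w$ it tends to $0$ as $b\to\infty$. So it suffices to prove \eqref{var}, and to show that $\gamma_b\E T_b\to1$ when $\liminf r>r_*$. Assume $r\to r_\infty\in[0,\infty]$. If $r_\infty>0$, then eventually $b\le w^{1/5}$.

\emph{Case $r_\infty>r_*$.} For $u=vy\in[u_0,y]$,
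\[
\frac{2yu-u^2}{2w\,\psi(u)}=\frac{(2-v)\sqrt v}{r}\cdot\frac{\log y}{\log u}.
\]
This is at most $(1+o(1))r_*/r$ for $v\ge1/\log y$, and it is $o(1)$ otherwise. Lemma \ref{pb}(i) gives \eqref{crit}, and Lemma \ref{transfer} proves both claims.

\emph{Case $r_\infty\le r_*$.} Now $I\asymp\psi(y)$. We first bound $\pi_1$ from above. If $b\le w^{1/5}$, then $b^3/\sqrt w+\log y=o(I)$. By \eqref{chern} and Lemma \ref{pb}(i), the term $u=vy$ in \eqref{conv} is at most
\[
\exp\{-(1-v)^2b^2/2-(1-o(1))\psi(vy)+o(I)\}\le e^{-(1-o(1))I}.
\]
Indeed, $\psi(vy)\sim\sqrt v\,\psi(y)$ for $v\ge1/\log y$, while $(1-v)^2\to1$ for smaller $v$. The first term of \eqref{conv} obeys the same bound. If $b>w^{1/5}$, use $\pi_1\le\Pp(Y^*>\epsilon y)+\Pp(D\ge(1-\epsilon)y)$ with \eqref{hoef} and Lemma \ref{pb}(i), and let $\epsilon\downarrow0$. Since $I\le\psi(y)$, we again get $\pi_1\le e^{-(1-o(1))I}$.

For the lower bound, first let $r_\infty=0$, so that $I\sim\psi(y)$. Apply Lemma \ref{pb}(ii) with $v=1+\epsilon$; by \eqref{variance}, $W(0,w]/y\to0$ in probability. If $r_\infty>0$, apply it with $v\in(0,1)$, and intersect with the independent event $\{\sigma W^{(i)}(0,w]>(1-v+\epsilon)y\}$, whose probability is given by \eqref{mdp}. Let $\epsilon\downarrow0$ and, in the second case, minimize over $v$. This gives $\pi_1\ge e^{-(1+o(1))I}$. Now \eqref{var} follows from \eqref{logred}.
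\end{proof}

\end{document}
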